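\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Size of Confidence Sets in Time--Series Filtering:\\
an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary ergodic signal over a finite alphabet is observed in noise.
B.~Ryabko and D.~Ryabko showed that the confidence set formed by the most
probable signals almost surely grows at an exponential rate equal to the
conditional entropy. Their proof rests on a conditional form of the
Shannon--McMillan--Breiman theorem. We give a short proof that starts from the
definition of ergodicity and uses no ergodic theorem, no martingale convergence
and no covering lemma. The main step is a one-line identity for the power series
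whose coefficients are the probabilities of the prefixes of a sequence. The
optimality of the rate and the result on erasure channels are recovered as well.
\end{abstract}

\section{Introduction}

Suppose that a signal $X_1,\dots,X_t$ has to be recovered from noisy
observations $Z_1,\dots,Z_t$. B.~Ryabko and D.~Ryabko \cite{RR} proposed to
answer with a confidence set: the candidate signals are listed, the most probable
first, until their conditional probabilities add up to a given level $\gamma$.
Their main theorem says that, for stationary ergodic processes, the length of this
list almost surely has exponential rate $h(X|Z)$, the conditional entropy rate,
whatever the level $\gamma\in(0,1)$.

For an example, let the signal consist of independent fair bits, each flipped
independently with probability $0.2$. If $01$ is observed, the candidates
$01,\ 00,\ 11,\ 10$ have probabilities
$$0.64,\qquad 0.16,\qquad 0.16,\qquad 0.04.$$
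At the level $\gamma=0.96$ the list consists of the first three. Here the
logarithm of the conditional probability of the true signal is a sum of
independent terms, so the growth rate can be found from the law of large numbers.

For processes with memory, \cite{RR} replaces the law of large numbers by a
conditional form of the Shannon--McMillan--Breiman (SMB) theorem. It is quoted as
a lemma, and it carries all the difficulty: what remains is a few lines of
counting. The known proofs of the SMB theorem need substantial tools. Breiman's
proof \cite{Breiman} combines Birkhoff's ergodic theorem, martingale convergence
and a maximal inequality; see \cite{BL} for a recent conditional version along
these lines. Derriennic \cite{Derriennic} uses an extension of Kingman's
subadditive theorem. The proofs in \cite{OW,Shields,Tal} cover or parse a long
word by shorter ones and count the ways of doing so. The simplest proof known to
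us is the sandwich argument of Algoet and Cover \cite{AC}, adopted in \cite{CT}.
It extends the process to negative times, applies Birkhoff's theorem to
conditional probabilities given a finite past and given the infinite past, and
closes the gap between the two by martingale convergence.

The purpose of this note is to prove the theorem of \cite{RR} in full without any
of these tools. Beyond elementary integration and the basic properties of
entropy, nothing is assumed. The hard point is to show that the prefixes of a
process $W$ with entropy rate $h$ are not too probable. For this we consider the
series
$$\sum_{t\ge1}\lambda^tP(W_1,\dots,W_t).$$
Its partial sums, regarded as functions of the first letter and normalized, give a
conditional distribution for that letter. No such distribution predicts the
letter with a mean logarithmic loss below $h$, and this forces the series to
converge for $\lambda<2^h$.

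We have not met this argument, which is part (a) of the proof of
Lemma~\ref{l:aep}, in the literature. The other steps have known sources.
Lemma~\ref{l:series} is modelled on the comparison of a running maximum with its
shift, as used by Loynes \cite{Loynes}, by Garsia \cite{Garsia}, and in the proof
of Birkhoff's theorem in \cite{KH}; we use a sum in place of the maximum. The
Markov approximation and the likelihood ratio in part (b) of Lemma~\ref{l:aep} are
those of \cite{AC}. Statement (\ref{delta}) is a special case of a theorem of
Blackwell and Dubins \cite{BD}, also known as Hunt's lemma, and we prove it by the
usual first-passage argument. The final count is essentially that of \cite{RR}.

\section{The confidence set and its size}\label{s:main}

The signal $X=X_1,X_2,\dots$ and the observations $Z=Z_1,Z_2,\dots$ take values in
finite alphabets $\X$ and $\Z$, and the pair $(X,Z)$ is stationary and
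ergodic.\footnote{This is the sense in which the hypothesis of \cite{RR} has to be
read, since ergodicity of $X$ and of $Z$ separately is not enough. Let $X$ consist
of independent fair bits, and let a single fair coin decide whether $Z$ equals $X$
or is an independent copy of it. Then $h(X|Z)=1/2$, while the one word
$Z_1,\dots,Z_t$ has conditional probability above $1/2$.}
Recall that, with $T$ denoting the shift $w_1w_2\ldots\mapsto w_2w_3\ldots$, a
distribution on sequences is stationary if $T$ preserves it. It is ergodic if
every event $D$ that coincides with $T^{-1}D$ up to a null set has probability $0$
or $1$.

We write $w_{1..t}$ for $w_1,\dots,w_t$, and $P(w_{1..t})$ for the probability
that the process in question begins with this word. Logarithms are binary. For a
stationary process $W$ over a finite alphabet, the numbers
$$h_k=H(W_1|W_{2..k+1})=H(W_{1..k+1})-H(W_{1..k})$$
do not increase, because conditioning does not increase entropy. The average of
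$h_0,\dots,h_{t-1}$ is $\frac1tH(W_{1..t})$, so $h_k$ decreases to the entropy
rate $h(W)=\lim\frac1tH(W_{1..t})$. The conditional entropy rate is
$$h(X|Z)=\lim_{t\to\infty}\tfrac1tH(X_{1..t}|Z_{1..t})=h(X,Z)-h(Z).$$
We shall use Gibbs' inequality: $\sum_ap(a)\log q(a)\le\sum_ap(a)\log p(a)$ for
any two distributions $p,q$ on a finite set.

The confidence set of \cite{RR} is defined as follows. Given $Z_{1..t}$, list the
words of $\X^t$ as $x^1,x^2,\dots$ by decreasing conditional probability
$p_i=P(x^i|Z_{1..t})$, with ties broken lexicographically. Let $j$ be the least
index with $p_1+\dots+p_j>\gamma$. The set
$\Psi^t_\gamma=\Psi^t_\gamma(Z_{1..t})$ consists of $x^1,\dots,x^{j-1}$ and, on
the toss of an independent coin, of $x^j$, which is included with probability
$r=(\gamma-p_1-\dots-p_{j-1})/p_j$. The symbol $\E$ denotes the average over this
randomization alone, and $E_P$ the expectation over the process.

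\begin{theorem}[{\cite[Theorem 1]{RR}}]\label{th:main}
Let $(X,Z)$ be stationary and ergodic, with finite alphabets, and let
$\gamma\in(0,1)$. Then, almost surely,
\begin{equation}\label{cover}
P\{X_{1..t}\in\Psi^t_\gamma\mid Z_{1..t}\}=\gamma\quad\text{for all }t,
\end{equation}
and
\begin{equation}\label{rate}
\lim_{t\to\infty}\frac1t\log\E|\Psi^t_\gamma|=h(X|Z).
\end{equation}
\end{theorem}

\noindent\emph{Proof.}
The probability in (\ref{cover}) is $p_1+\dots+p_{j-1}+rp_j=\gamma$.

For (\ref{rate}) we first prove two lemmas. In both, $W$ is a stationary ergodic
process over a finite alphabet $A$, random variables are functions of the sequence
$W$, and relations between them are meant almost surely. The first lemma is a kind
of ratio test.

\begin{lemma}\label{l:series}
Let $0<S_1\le S_2\le\dots$ be real random variables, each taking finitely many
values, and put
$$R_n=\frac{S_{n+1}}{1+S_n\circ T}.$$
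Suppose that there are constants $C,c>0$ such that $R_n\le C$ and
$E_P\log R_n\le-c$ for all $n$. Then $S=\lim S_n$ is almost surely finite.
\end{lemma}

\begin{proof}
Since $S\le C(1+S\circ T)$, the event $D=\{S=\infty\}$ is contained in $T^{-1}D$
up to a null set. The two events have the same probability, so $P(D)$ is $0$ or
$1$ by ergodicity. By stationarity,
$$-c\ \ge\ E_P\log R_n=E_P\log S_{n+1}-E_P\log(1+S_n)\ \ge\ -E_P\log(1+1/S_n).$$
If $P(D)$ were $1$, the right-hand side would tend to $0$ by dominated
convergence, as $1/S_n\le1/S_1$. Hence $P(D)=0$.
\end{proof}

Two applications of this test give the SMB theorem.

\begin{lemma}\label{l:aep}
Almost surely, $-\frac1t\log P(W_{1..t})\to h(W)$.
\end{lemma}

\begin{proof}
Write $h=h(W)$ and fix $\epsilon>0$.

(a) \emph{Prefixes are not too probable.} Let $\lambda=2^{h-\epsilon}$ and
$$S_n(w)=\sum_{t=1}^n\lambda^tP(w_{1..t}).$$
Denote by $aw$ the sequence $w$ with the letter $a$ put in front. Stationarity
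gives $\sum_aP(aw_{1..t-1})=P(w_{1..t-1})$, which is $1$ for $t=1$. Therefore, for
every $w$,
\begin{equation}\label{key}
\sum_{a\in A}S_{n+1}(aw)=\lambda\,\bigl(1+S_n(w)\bigr).
\end{equation}
In other words, $q(a|w_{1..n})=R_n(aw)/\lambda$ is a probability distribution in
$a$; as the notation indicates, it depends on $w$ only through $w_{1..n}$. Hence
$R_n\le\lambda$, and Gibbs' inequality, applied for each value of $W_{2..n+1}$,
gives
$$E_P\log R_n=\log\lambda+E_P\log q(W_1|W_{2..n+1})
  \le\log\lambda-h_n\le-\epsilon.$$
By Lemma~\ref{l:series} the series converges, so its terms tend to zero:
\begin{equation}\label{a}
2^{t(h-\epsilon)}P(W_{1..t})\to0\quad\text{a.s.}
\end{equation}

(b) \emph{Prefixes are not too improbable.} Choose $k\ge1$ with $h_k<h+\epsilon$.
Let $p(\cdot|v)$ be the distribution of $W_1$ given $W_{2..k+1}=v$ (any
distribution, if $P(v)=0$). Let $\mu=2^{-(h+\epsilon)}$ and
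$$Q_t(w)=\prod_{i=1}^tp(w_i|w_{i+1..i+k}),\qquad
  S_n=\sum_{t=1}^n\frac{\mu^t}{Q_t};$$
note that $Q_t>0$ almost surely. Since $Q_{t+1}=Q_1\cdot(Q_t\circ T)$, we have
$R_n=\mu/Q_1$ for all $n$. This variable takes finitely many values, and its
logarithm has mean $h_k-h-\epsilon<0$. By Lemma~\ref{l:series}, $\mu^t/Q_t\to0$
almost surely. Next, as $P(w_{1..t+k})\le P(w_{1..t})$,
$$E_P\frac{Q_t}{P(W_{1..t})}\le\sum_{w_{1..t+k}}Q_t(w)=|A|^k,$$
where the sum is evaluated over $w_1$ first, then over $w_2$, and so on. Thus
$\sum_t2^{-t\epsilon}Q_t/P(W_{1..t})$ has finite mean, and its terms tend to zero
almost surely. Multiplying them by $\mu^t/Q_t$, we get
\begin{equation}\label{b}
2^{-t(h+2\epsilon)}/P(W_{1..t})\to0\quad\text{a.s.}
\end{equation}
The lemma follows from (\ref{a}) and (\ref{b}) with
$\epsilon=1,\frac12,\frac13,\dots$
\end{proof}

We return to the theorem, and from now on $h=h(X|Z)$. Apply Lemma~\ref{l:aep} to
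$(X,Z)$ and to $Z$, which is stationary and ergodic because the pair is.
Subtracting, we find that $-\frac1t\log P(X_{1..t}|Z_{1..t})\to h$ almost surely.
Fix $\epsilon>0$ and let
$$G_t=\bigl\{x\in\X^t:\
  2^{-t(h+\epsilon)}\le P(x|Z_{1..t})\le2^{-t(h-\epsilon)}\bigr\}.$$
Then almost surely only finitely many of the events $B_t=\{X_{1..t}\notin G_t\}$
occur. It follows that
\begin{equation}\label{delta}
\delta_t:=P(B_t|Z_{1..t})\to0\quad\text{a.s.}
\end{equation}
Indeed, given $\eta>0$ and $m$, let $\tau$ be the first $t\ge m$ with
$\delta_t>\eta$. The event $\{\tau=t\}$ is determined by $Z_{1..t}$, so
$$\eta\,P\Bigl\{\sup_{t\ge m}\delta_t>\eta\Bigr\}
 =\sum_{t\ge m}\eta\,P\{\tau=t\}
 \le\sum_{t\ge m}P(\{\tau=t\}\cap B_t)
 \le P\Bigl(\bigcup_{t\ge m}B_t\Bigr),$$
and the last probability tends to $0$ as $m\to\infty$.

It remains to count. The $|G_t|$ most probable words have total conditional
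probability at least that of $G_t$, which is $1-\delta_t$. As soon as this exceeds
$\gamma$, we have
\begin{equation}\label{upper}
|\Psi^t_\gamma|\le j\le|G_t|\le2^{t(h+\epsilon)}.
\end{equation}
On the other hand, splitting any set $\Phi\subset\X^t$ into its parts outside and
inside $G_t$ gives
\begin{equation}\label{lower}
\sum_{x\in\Phi}P(x|Z_{1..t})\le\delta_t+|\Phi|\,2^{-t(h-\epsilon)}.
\end{equation}
Take $\Phi=\Psi^t_\gamma$ and average over the randomization; the left-hand side
becomes $\gamma$. With (\ref{delta}) and (\ref{upper}), this shows that almost
surely, for all large $t$,
$$\frac\gamma2\,2^{t(h-\epsilon)}\le\E|\Psi^t_\gamma|\le2^{t(h+\epsilon)}.$$
Taking $\epsilon=1,\frac12,\frac13,\dots$ proves (\ref{rate}), and with it
Theorem~\ref{th:main}.\qed

\section{Optimality of the rate}

\begin{theorem}[{cf.\ \cite[Theorem 2]{RR}}]
Let $(X,Z)$ and $\gamma$ be as in Theorem~\ref{th:main}. Let
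$\Phi^t\subset\X^t$ be sets chosen on the basis of $Z_{1..t}$, possibly with
independent randomization, such that
$P\{X_{1..t}\in\Phi^t\mid Z_{1..t}\}\ge\gamma$ almost surely for all $t$. Then
$$\liminf_{t\to\infty}\frac1t\log\E|\Phi^t|\ge h(X|Z)\quad\text{a.s.}$$
\end{theorem}

\begin{proof}
Averaging (\ref{lower}) with $\Phi=\Phi^t$ gives
$\E|\Phi^t|\ge(\gamma-\delta_t)2^{t(h-\epsilon)}$. Now use (\ref{delta}) and let
$\epsilon$ tend to $0$ along a sequence.
\end{proof}

\section{Erasures with an unknown distribution}

Let $\Theta$ be a process over $\{\Lambda,*\}$ that is independent of $X$, where
$*\notin\X$. The channel outputs $Z_i=X_i$ when $\Theta_i=\Lambda$, and $Z_i=*$
otherwise. The distribution of $X$ is known, while that of $\Theta$ is not.

\begin{theorem}[{cf.\ \cite[Theorem 3]{RR}}]
For this channel, $\Psi^t_\gamma$ can be constructed from $Z_{1..t}$ and the
distribution of $X$ alone. If $(X,Z)$ is stationary and ergodic, then
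(\ref{cover}) and (\ref{rate}) hold.
\end{theorem}

\begin{proof}
An output word $z$ of positive probability determines the erasure pattern $\theta$
and the set $M$ of the words in $\X^t$ that agree with $z$ at its unerased
positions. By independence, $P(x,z)$ equals $P(x)P(\theta)$ for $x\in M$, and it
is $0$ otherwise. So $P(x|z)=P(x)/\sum_{y\in M}P(y)$ on $M$, and the unknown
factor $P(\theta)$ has cancelled. The rest is Theorem~\ref{th:main}.
\end{proof}

\section{Discussion}

The argument above should be compared with that of \cite{RR} together with a proof
of the lemma quoted there. The main saving comes from identity (\ref{key}). In the
sandwich argument, the upper bound on $P(W_{1..t})$ is obtained from the predictor
that sees the infinite past. That predictor has to be constructed, its mean loss
has to be identified with $h(W)$, and its losses have to be averaged along the
trajectory. Identity (\ref{key}) instead combines all prefix lengths up to $n+1$
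into one predictor with finite memory, about which we only need to know that it
does not beat the entropy. Thus the proof never conditions on more than finitely
many letters.

The second saving is that the same short lemma serves for both bounds, so that
Birkhoff's theorem need not be quoted or proved separately. A reader who is
willing to assume it can use it to get $\mu^t/Q_t\to0$ in part (b).

Finally, (\ref{key}) relies on the fact that deleting the first letter of a prefix
leaves a prefix of the shifted sequence. It would be interesting to find a
substitute for this fact for multi-dimensional signals, one of the extensions
suggested in \cite{RR}.

\end{document}
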